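\documentclass{article}
\usepackage{booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\SetAlFnt{\small}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharper Bounds on the Fairness of Redistricting Ghost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Redistricting Ghost, two parties take turns assigning voters to $j$ districts of size $2m+1$. We study the game with known preferences and no geographic constraints. For $q\le j/2$ and $m\ge 2j$, we show that the number of voters the minority needs in order to win $q$ districts is
\[
\left(2q-\frac{3q^2}{4j}+O\!\left(\frac qj+\frac{q^3}{j^2}\right)\right)(m+1)+O(j).
\]
The bounds of Liang and Amenta left the coefficient of $q^2/j$ anywhere between $0$ and $2$. When $j$ and $m/j$ are large, our results confirm their conjecture that the game favors large minorities and penalizes small ones, and place the changeover at about $\sqrt{4j/3}$ districts. We also show that for odd $j\ge7$ and large $m$, a party that moves first can win most of the districts with fewer than half of the voters.
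\end{abstract}

\section{Introduction}

In 2018, Republican candidates for the Wisconsin State Assembly received $45\%$ of the vote and won $63$ of the $99$ seats \cite{palmer}. Outcomes like this have prompted a search for protocols in which the two parties draw the map together, each acting as a check on the other. To judge such a protocol, we need to know how it turns votes into seats when both parties play well.

\textbf{Redistricting Ghost:}
In the protocol of Mixon and Villar \cite{mv}, the parties move alternately, and a move assigns one voter, of either party, to a district that still has room. There are $j$ districts of $2m+1$ voters, so it takes $M=m+1$ voters to carry one. The minority party $B$ has $n$ voters. The majority party $A$ tries to waste them by scattering them over the map.

Liang and Amenta \cite{la} analyzed this game in the abstract setting, where preferences are known and every partition into equal districts is allowed. They showed that $2qM$ voters are enough for $B$ to win $q$ districts, and that about $(2q-2q^2/(j+q))M$ are necessary. Proportional representation charges about $2M$ voters per district. Their bounds therefore leave open whether $B$ gets any discount on the proportional price.

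\textbf{Our results:}
Working in the same setting, we improve both bounds.

\begin{theorem}\label{thm:main}
Let $1\le q\le j/2$ and $m\ge2j$, and put $N=\left(2q-\frac{3q^2}{4j}\right)M$. Whichever player moves first:
\begin{enumerate}
\item if $n\ge N+\left(\frac{3q}{j}+\frac{14q^3}{j^2}\right)M+3q$, then $B$ can win at least $q$ districts;
\item if $n<N-\frac{q^3}{3j^2}M-8j$, then $A$ can hold $B$ to at most $q-1$ districts.
\end{enumerate}
\end{theorem}

Thus the discount is $(\frac34+o(1))q^2M/j$ when $q\to\infty$, $q/j\to0$, and $m$ is large enough in terms of $j$.

We also give bounds that are useful when $q$ is comparable to $j$ (Theorems~\ref{thm:general} and~\ref{thm:lower}). They improve the coefficient of $M$ in both earlier bounds for all $2\le q\le j/2$, although they do not meet. For large $j$ and $m$, the share of the vote needed to win half of the districts was known to lie between $33.3\%$ and $50\%$. We place it between $38.8\%$ and $42.6\%$. Section~\ref{sec:fair} draws the consequences for proportionality and for the value of the first move.

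\section{Related Literature}

Mixon and Villar \cite{mv} proved that the game is a tie when $j$ is even, the parties are of equal size, and $m$ is large compared with $j$. The best previous bounds that we know of for unequal parties are the following.

\begin{theorem}[Liang and Amenta {\cite[Theorems 8 and 9]{la}}]\label{thm:old}
Suppose that the minority player $B$ moves first. He can win $q$ districts if $n\ge2qM$, and he cannot if $n<\left(2q-\frac{2q^2}{j+q}\right)M-1$.
\end{theorem}

They conjectured that a better strategy would take a large minority beyond its proportional share, though not beyond $j/2$ districts. They also conjectured that the choice of first player has only a trivial effect.

We borrow several ideas from these two papers. Our rule for guarding districts is a version of the rules in \cite[Table 1]{mv} and \cite[Algorithm 1]{la}, and the quantity we call the saving is built on their count of useful voters. Mixon and Villar \cite[Lemma 6]{mv} used averaging to show that an opponent who scatters a player's voters must sometimes help him. The second phase of our majority strategy is a variant of the cracking strategy of \cite{la}. We analyze it by tracking the $k$ largest entries of a vector for every $k$, as in the cup game of Dietz and Sleator \cite{ds}.

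The main new ingredients are as follows. Player $B$ leaves his districts unfinished, and chooses them as late as he safely can. Player $A$, before she starts cracking, forces $B$ to spread out his own voters.

Other two-party protocols include the fair division method of Landau, Reid and Yershov \cite{landau}, I-cut-you-freeze \cite{pegden}, a cut-and-choose mechanism \cite{tf}, bisection \cite{ludden}, and Define--Combine \cite{palmer}. In these the players choose whole districts or regions, and their analyses do not apply here.

\section{Definitions and Notation}

As in \cite{la}, the voters of $A$ (she) are \emph{apples} and those of $B$ (he) are \emph{bricks}. There are $j\ge2$ districts of capacity $2m+1=2M-1$, where $m\ge1$. Of the $v=j(2m+1)$ voters, $n$ are bricks. A move places any remaining voter in any \emph{open} district, meaning one that is not full. When all voters have been placed, $B$ wins the districts with at least $M$ bricks. Either player may move first unless we say otherwise.

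We write $q\ge1$ for the number of districts that $B$ is trying to win, and put $u=j-q$. A district with $a$ apples and $b$ bricks has \emph{lead} $b-a$, and is \emph{tied} if its lead is zero. We write $P$ for the number of bricks played so far, and $x^+=\max(x,0)$. A \emph{round} is a move by $A$ and the following move by $B$. If $B$ starts, we say that $A$ passes in the first round.

\section{Some Fairness Properties}

Our benchmark is the proportional share $p$, the integer nearest to $jn/v=n/(2m+1)$. As noted in \cite{la}, a given $p\ge1$ corresponds to the range
\begin{equation}\label{eq:range}
(2p-1)m+p\le n\le(2p+1)m+p .
\end{equation}
Suppose that the price of $q$ districts is $(2q-c)M$ bricks, and that $m$ is large. If $c<1$, then $B$ sometimes gets fewer than $p$ districts and never gets more. If $c>1$, he sometimes gets more and never gets fewer. If $c>3$, he always gets more. So the direction of the bias depends on the size of the discount $c$.

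\section{Strategy for the Minority Player}

We give two strategies. The first applies to every $q\le j/2$, and the second is sharper when $q$ is large but $q/j$ is small. In both, $B$ plays only bricks until he \emph{stops}, at which point $q$ districts have at least $M$ bricks each. His later moves do not matter.

In this section we pretend that both kinds of voters are in unlimited supply, and that $A$ may pass (as she must if all districts are full). It is enough to show that $P\le n$ whenever $B$ stops. Indeed, suppose that the $n$ bricks of a real game run out before he stops. Continuing it as a pretend game, he stops without another brick being played, so he already has his $q$ districts.

\textbf{Guarding:}
At the outset $B$ \emph{guards} $q$ districts and gives each its own unguarded \emph{partner}. This needs $j\ge2q$. If $B$ starts, we also allow $j=2q-1$, and his first brick goes to the guarded district with no partner. A partnership lasts while both districts are empty and the first is guarded. When $A$ plays in one of the two, we exchange their names if necessary, so that a brick lands in the guarded district and an apple lands in the partner. On his turn, $B$ uses the first of these rules that applies.
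\begin{enumerate}
\item If $A$ has just tied a guarded district, he plays a brick there. This is a \emph{reply}.
\item If some guarded district is empty, he plays a brick to one, choosing one that has no partner if possible. This is an \emph{opening move}.
\item Otherwise the turn is \emph{free}. Unless he stops, he plays a brick to a guarded district with fewer than $M$ bricks. This is a \emph{free move}.
\end{enumerate}
By induction, after each round every guarded district has positive lead, or is empty and has an empty partner. This remains true if $B$ ceases to guard a district, or begins to guard one with positive lead. Each of his moves goes to a district with $a\le b<M$, which is open. There are at most $q$ opening moves, and they all precede the first free turn.

\textbf{The first strategy:}
Once a district has $M$ bricks, $A$ can waste up to $m$ more in it at no risk. So $B$ fills districts only part of the way, and raises the level as the game proceeds. Define $\lambda_0=\ell_0=1$ and, for $s\ge1$,
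\[
\lambda_s=\max\left\{\frac12,\left(1-\frac1u\right)^s\right\},\qquad
\ell_s=\frac{2\lambda_{s-1}}{\lambda_{s-1}+\lambda_s}\,\ell_{s-1}.
\]
The discount he achieves will be
\[
\Gamma(j,q)=\sum_{s=0}^{q-1}2\lambda_s(\ell_s-1).
\]
By the AM--GM inequality, $1\le\ell_s\le\lambda_s^{-1/2}\le\sqrt2$. Hence
\begin{equation}\label{eq:param}
2\lambda_s(\ell_s-1)\le2\left(\sqrt{\lambda_s}-\lambda_s\right)\le\min\left\{\tfrac12,\,1-\lambda_s\right\}.
\end{equation}

The $q$ guarded districts are divided into $s$ \emph{reserves} and $q-s$ \emph{targets}, where initially $s=q-1$. We omit the subscript $s$ when it has its current value. Put $h=(2-\ell)M>1$. The \emph{deficit} of a target is
\[
\delta=(M-b)-(\ell-1)(M-a)=h+(\ell-1)a-b .
\]
Since a guarded district has $a<M$, we have $\delta\le M-b$.

The \emph{credit} of a reserve or an unguarded district is its number of bricks, minus the number of apples it received while unguarded. To \emph{promote} is to turn a reserve of largest credit into a target. This lowers $s$ by one, and does not lower $\lambda$ or $h$. The strategy is Algorithm~\ref{alg:one}.

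\begin{algorithm}[htb]
\SetAlgoNoLine
\If{$A$ plays a brick to an unguarded district whose credit, before the brick, equals the least credit of a reserve}
{Exchange its role with that of such a reserve, and regard the brick as played to a reserve\;}
\eIf{the turn is free}
{While $s>0$ and every target has $\delta<1$, promote\;
Play a brick to a target with $\delta\ge1$; if there is none, stop\;}
{Make the required reply or opening move\;}
While some reserve has credit at least $h$, promote\;
\caption{One round of the first strategy for the minority player}
\label{alg:one}
\end{algorithm}

\begin{lemma}\label{lem:credit}
No unguarded district has more credit than any reserve. A district that becomes a reserve by an exchange has positive lead once the brick is played. A reserve about to be promoted has credit $y$ with $0\le y<h+1$.
\end{lemma}

\begin{proof}
The least credit of a reserve starts at zero and never falls. The exchange rule keeps unguarded credits from passing it. This proves the first claim.

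A district's lead is its credit minus the number of apples it received while guarded. For an unguarded district, that number is zero if it was never guarded. Otherwise it is at most the credit the district had when it was last guarded, which was then the least credit of a reserve. In both cases it is at most the current least credit. So the lead is nonnegative just before the brick that causes an exchange.

Finally, every reserve has credit below $h$ at the start of a round, and a round adds at most one to the credit of any reserve.
\end{proof}

Let $Y$ be the total credit of the $u$ unguarded districts. Define
\[
f_s(a,b)=(1-\lambda_s)(2M-a-b)+2\lambda_s\delta_s^+
\]
and the potential
\[
\Phi=P+\sum_{\text{targets}}f_s(a,b)+\sum_{i=0}^{s-1}f_i(0,0)-\sum_{\text{reserves}}\text{credit}-(1-\lambda_s)Y .
\]
The function $f_s$ is nonincreasing in $b$, and by \eqref{eq:param} it is nonincreasing in $a$.

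\begin{lemma}\label{lem:round}
A move by $A$ raises $\Phi$ by at most $\lambda$. Leaving aside the changes made by promotions, a round with an opening move raises $\Phi$ by at most $1$, and a round with a reply or a free move does not raise it.
\end{lemma}

\begin{proof}
An exchange does not change $\Phi$. A brick from $A$ raises $P$ by $1$ and lowers another term by at least $1-\lambda$. An apple raises $\Phi$ by at most $1-\lambda\le\lambda$. This proves the first claim.

A brick played to a target with $\delta\ge1$ lowers $f$ by $1+\lambda$, and so lowers $\Phi$ by $\lambda$. Since promotions do not lower $\lambda$, this settles rounds with a free move. An opening move does not raise $\Phi$, because an empty target has $\delta=h>1$, and a brick in a reserve leaves $\Phi$ unchanged.

An apple and a reply in a reserve leave $\Phi$ unchanged. In a target, we have $a=b-1$ and $b<M$ before the apple, so
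\[
\delta=(2-\ell)(M-b)-(\ell-1)\ge3-2\ell>0 .
\]
The two moves lower $\delta$ by $2-\ell\ge3-2\ell$. They therefore lower $f$ by at least
\[
2(1-\lambda)+2\lambda(3-2\ell)=2-4\lambda(\ell-1)\ge1,
\]
which pays for the one brick played.
\end{proof}

\begin{lemma}\label{lem:promote}
A promotion raises $\Phi$ by at most $4$.
\end{lemma}

\begin{proof}
Primes denote values after the promotion. Put $\Delta=\lambda'-\lambda$, so that $0\le\Delta\le\lambda'/u$ and $2\lambda'(\ell-\ell')=\Delta\ell$. Let $y$ be the credit of the promoted district, and put $\bar y=\min(y,h)$.

The promoted district has at least $y$ bricks, and $y<\bar y+1$ by Lemma~\ref{lem:credit}. Its change of role, together with the removal of the term $f'(0,0)$, changes $\Phi$ by at most
\[
f'(0,y)-f'(0,0)+y=\lambda'y-2\lambda'\min(y,h')\le1-\lambda'\bar y .
\]

For an old target put $e=2M-a-b$, so that $\delta=e-\ell(M-a)$. Then $2\lambda'\delta'=2\lambda'\delta+\Delta(e-\delta)$. If $\delta'>0$, this gives
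\[
f'-f=(\lambda+\lambda')\delta-2\lambda\delta^+\le\Delta\delta^+ .
\]
If $\delta'\le0$, then $f'-f\le-\Delta e\le0$. The last term of $\Phi$ changes by $\Delta Y$. So the total change is at most
\[
1-\lambda'\bar y+\Delta T,\qquad\text{where }T=Y+\sum_{\text{old targets}}\delta^+ .
\]
It suffices to prove that $T\le u(\bar y+3)$.

Call an apple \emph{unanswered} if it was not followed by a reply. Suppose that a target $d$ has received $F_d$ free moves and $U_d$ unanswered apples. Then $\delta\le h+a-b\le h+U_d-F_d$. Just after the last free move in $d$, if there was one, we had $\delta\ge0$, and neither $h$ nor $U_d$ has fallen since. Hence $h+U_d-F_d\ge0$, and so
\[
\delta^+\le h+U_d-F_d .
\]
Each of $A$'s bricks and unanswered apples, except perhaps her latest move, was followed by a free move or an opening move. Also, $Y$ is at most the number of bricks she has played. Therefore
\[
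Y+\sum_dU_d\le\sum_dF_d+q+1 .
\]
Adding these inequalities and using $q-s\le q-1\le u$, we get
\[
T\le(q-s)h+q+1\le u(h+3).
\]
This is enough if $y\ge h$. If $y<h$, the promotion was made because every target had $\delta<1$. Lemma~\ref{lem:credit} gives $Y\le uy$, and so $T\le u(y+1)$.
\end{proof}

\begin{theorem}\label{thm:general}
Suppose that $q\le j/2$, or that $q=(j+1)/2$ and $B$ moves first. If
\[
n\ge\bigl(2q-\Gamma(j,q)\bigr)M+5q,
\]
then $B$ can win at least $q$ districts. This does not require $B$ to be the minority.
\end{theorem}

\begin{proof}
We have $f_i(0,0)=(2-2\lambda_i(\ell_i-1))M$, so initially $\Phi=(2q-\Gamma)M$. There are at most $q$ opening moves and $q-1$ promotions, and one move by $A$ in the round in which $B$ stops. By Lemmas~\ref{lem:round} and~\ref{lem:promote}, $\Phi$ rises by at most $q+4(q-1)+1\le5q$ in all. When $B$ stops we have $s=0$, so $\lambda=\ell=1$ and each of the $q$ targets has $M-b=\delta\le0$. At that moment $\Phi=P$.
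\end{proof}

\textbf{The second strategy:}
If $B$ defends all of his reserves, $A$ can make him put in the bricks that she would otherwise have contributed herself. He does better to abandon half of them, once $A$ has scattered enough bricks to guarantee replacements. Define the \emph{saving}
\[
L=1-P+2\sum_{\text{guarded}}\min(b,M),
\]
which we examine only when it is $B$'s turn. A brick is a \emph{gift} if it is played to a guarded district, is among the first $M$ bricks there, and is either a move by $A$ or a reply.

\begin{lemma}\label{lem:saving}
While the set of guarded districts is unchanged, $L$ does not fall. Its increase between two free turns is at least the number of apples played, and at least the number of gifts. The same holds from the start of the game to a free turn, if we take the initial value to be $0$.

If $B$ guards $q$ districts on a turn with saving $L$, he can \emph{finish}: he can go on to stop with $P\le2qM+1-L$.
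\end{lemma}

\begin{proof}
Every move by $B$ adds $1$ to the expression for $L$. Pair it with the next move by $A$, and pair her first move with the constant $1$. A pair adds $2$ if she plays a gift, $1$ if she plays an apple or passes, and $0$ otherwise. Each reply follows its own apple. This proves the first part.

To finish, $B$ makes arbitrary free moves until every guarded district has at least $M$ bricks. The saving is then $1-P+2qM$, and it has not fallen.
\end{proof}

Let $Z$ be the sum of the positive leads of the unguarded districts, and let $\alpha$ be the number of apples played. Put $\psi(b)=2\min(b,M)-b\ge0$. Since $Z\ge P-\sum_{\text{guarded}}b-\alpha$, we have
\begin{equation}\label{eq:Z}
Z+L\ge\sum_{\text{guarded}}\psi(b)-\alpha .
\end{equation}

Assume for now that $q\ge5$ and $q/j<3/56$. Set
\[
D=\frac{q^2M}{j},\qquad r=\left\lceil\frac{6q^2}{j}\right\rceil,\qquad s=q-r\ge2,\qquad H=\left\lfloor\left(1-\frac qj\right)M\right\rfloor .
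\]
Call $r$ of the initial guarded districts \emph{starters}. In this strategy every other guarded district is a \emph{target}. When $B$ guards $q-i$ districts, we say that there are $i$ \emph{vacancies}. He uses his free turns as in Algorithm~\ref{alg:two}. Steps that place no brick take no time.

\begin{algorithm}[htb]
\SetAlgoNoLine
\tcp{Phase 1}
While some starter has fewer than $\lceil M/2\rceil$ bricks, make a free move there\;
If $L\ge D$, finish; otherwise cease to guard the $\lfloor s/2\rfloor$ targets with the fewest bricks\;
\tcp{Phase 2}
\While{there is a vacancy}
{\uIf{$L\ge D$, or the number of unguarded districts with positive lead equals the number of vacancies}
{Fill all vacancies with districts of positive lead (an \emph{early exit})\;}
\uElseIf{some target has fewer than $H$ bricks}
{Make a free move there\;}
\Else{Guard an unguarded district of largest lead (a \emph{selection})\;}}
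Finish\;
\caption{The second strategy for the minority player}
\label{alg:two}
\end{algorithm}

\begin{lemma}\label{lem:exit}
Phase 2 begins with $L\ge-q$. During Phase 2 there are always enough districts of positive lead to fill the vacancies. After an early exit, $L\ge D$.
\end{lemma}

\begin{proof}
Let $L_1<D$ be the saving just before the targets are dropped. In each target, all but at most one of the first $M$ bricks are gifts. So $\min(b,M)$ sums to at most $L_1+s$ over the targets. Dropping the smaller half lowers $L$ by at most this sum, which leaves $L\ge-q$.

A starter with $b\le M$ has $\psi(b)\ge M/2$. A starter with $b>M$ has $\psi(b)\ge1$ and contains at least $\lfloor M/2\rfloor$ gifts. So $\psi$ sums to at least $rM/2-L_1$ over the starters. Since $\alpha\le L_1$, inequality \eqref{eq:Z} shows that Phase 2 begins with
\[
Z+L\ge rM/2-2L_1\ge D .
\]
During Phase 2, $Z+L$ does not fall. An apple lowers $Z$ by at most $1$ and raises $L$ by $1$. Guarding a new district lowers $Z$ by at most $b$ and raises $L$ by $2\min(b,M)\ge b$.

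Consider the number of unguarded districts with positive lead, minus the number of vacancies. It starts nonnegative, since the dropped districts have positive lead. While it is positive, a selection leaves it unchanged. It can fall only by one at a time, when $A$ plays an apple to an unguarded district, and $B$'s next turn is then free. So he exits before it can become negative. If he exits because it is zero, then afterwards $Z=0$, and so $L\ge D$. The other kind of exit has $L\ge D$ already.
\end{proof}

\begin{theorem}\label{thm:sharp}
If $q\le j/2$ and
\[
n\ge\left(2q-\frac{3q^2}{4j}+\frac{3q}{j}+\frac{14q^3}{j^2}\right)M+3q,
\]
then $B$ can win at least $q$ districts.
\end{theorem}

\begin{proof}
If the coefficient of $M$ is at least $2q$, then $B$ simply finishes from his first turn, when $L\ge0$. Otherwise $q\ge5$ and $q/j<3/56$, and he uses Algorithm~\ref{alg:two}. If he begins to finish with $L\ge D$, Lemma~\ref{lem:saving} gives the result. So by Lemma~\ref{lem:exit} we may assume that Phase 2 runs with no early exit. He then makes one selection with $t$ targets in hand for each $t=\lceil s/2\rceil,\dots,s-1$.

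Call a target \emph{exceptional} if it was a target with more than $H$ bricks at the start of Phase 2. It then contained at least $H$ gifts, so there are at most $D/H$ exceptional targets. Let $\omega$ be the number of other targets that have more than $M$ bricks at the end of Phase 2.

At selection $t$ every target has at least $H$ bricks, so $\psi$ sums to at least $(t-\omega)H-D$ over the targets. Also $L<D$ and $\alpha\le L_1+(L+q)<2D+q$. By \eqref{eq:Z}, the selected district has lead at least
\[
\frac Zj\ge\beta_t:=\frac{(t-\omega)H-4D-q}{j}.
\]
As $\beta_t\le H$, it has $\min(b,H)\ge\beta_t$. Its first $H$ bricks therefore add at least $2\beta_t$ to $L$ when it is selected.

Next consider the bricks numbered $H+1,\dots,M$ in each of the $\omega$ targets above. None of them is a free move. Each was either present when its district was selected, or was a gift in Phase 2. So each adds at least a further $1$ to $L$ during Phase 2.

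Put $E=2\sum_tt$. There are at most $q/2$ selections, so at the end of Phase 2
\[
L\ge-q+2\sum_t\beta_t+\omega(M-H)
\ge-q+\frac{HE}{j}-\frac{q(4D+q)}{j}+\omega\left(M-H-\frac{qH}{j}\right).
\]
The last term is nonnegative by the choice of $H$. Since $r\le1+6q^2/j$,
\[
q^2\ge E\ge\frac{3s^2}{4}-s\ge\frac34(q^2-2qr)-q\ge\frac{3q^2}{4}-\frac{5q}{2}-\frac{9q^3}{j}.
\]
Using $H\ge M-qM/j-1$ and $2q^2/j\le q$, we obtain
\[
L\ge\left(\frac{3q^2}{4j}-\frac{5q}{2j}-\frac{14q^3}{j^2}\right)M-2q .
\]
By Lemma~\ref{lem:saving}, $B$ stops with $P\le2qM+1-L\le n$.
\end{proof}

\section{Strategy for the Majority Player}

We now show that the constant $3/4$ cannot be increased.

\begin{theorem}\label{thm:lower}
Let $q\le j/2$ and $m\ge2j$. Player $A$ can hold $B$ to at most $q-1$ districts if
\[
n<\left(j-\frac{4u^3}{(j+u)^2}\right)M-8j=\left(2q-\frac{q^2(3j-2q)}{(2j-q)^2}\right)M-8j .
\]
\end{theorem}

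We assume these hypotheses throughout the section. They imply $v-2n>15j$. The number of unplayed apples minus the number of unplayed bricks is $v-2n$ plus the sum of all the leads. So an apple is available whenever that sum is at least $-15j$.

\textbf{The forcing phase:}
Put $z=\lfloor qM/(j+u)\rfloor\le M/3$. On each turn, $A$ plays an apple to a district that has nonnegative lead and in which she has so far played fewer than $z$ apples. The phase ends at her first turn on which either
\begin{enumerate}
\item[(i)] fewer than $q$ districts have nonnegative lead, or
\item[(ii)] she has already played $qz$ apples.
\end{enumerate}
Until then a suitable district exists, by the pigeonhole principle.

\begin{lemma}\label{lem:force}
These moves are legal. In case (i), $A$ can hold $B$ to at most $q-1$ districts. In case (ii), every district has $a,b\le M$, and
\begin{equation}\label{eq:forced}
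P\ge qz-(j+1),\qquad\sum(b-z)^+\le j+1,\qquad\sum(a-b)^+\le2j+1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be the number of apples played by $B$. Let $\Lambda=\sum(b-a+1)^+$, which starts at $j$. Each move by $A$ lowers $\Lambda+X$ by one, and each move by $B$ raises it by at most one. So $\Lambda+X\le j+1$ on each of her turns. The district she chooses therefore holds
\[
2a+(b-a)\le2(z-1+X)+\Lambda-1\le2z+2j-1<2M-1
\]
voters, and is open. On her turn after $t$ moves, $t+X$ apples and at least $t-X$ bricks have been played. So the leads sum to at least $-2j-2$, and an apple is available.

In case (ii), taking $t=qz$ gives the bound on $P$. If $B$ has played $X_d$ apples in district $d$, then $a\le z+X_d$ and $b\le z+X_d+(b-a)^+$ there. This gives the second bound, and also $a,b\le z+j+1\le M$. Her own apples never take a lead below $-1$, so $a-b\le1+X_d$. This gives the third bound.

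In case (i), she plays one apple anywhere. From then on she answers each move with a voter of the opposite party in the same district. If $B$ has just filled that district, she plays an apple anywhere instead, which happens at most $j$ times. The leads sum to at least $-4j-4$ as long as bricks remain, so she can answer every brick. Once the bricks are gone, no lead can rise.

A district with negative lead therefore still has negative lead after each of her moves. If $B$ fills such a district, it previously held $2m$ voters, so its lead was at most $-2$ and stays negative. Hence she wins at least $j-q+1$ districts.
\end{proof}

\textbf{The cracking phase:}
In case (ii), $A$ records a \emph{gap} for each district, initially $M-b$. Whenever $B$ plays a brick to a district with positive gap, she lowers that gap by one. We call this a \emph{$B$-step}. An \emph{$A$-step} lowers a largest gap by one.

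She follows Algorithm~\ref{alg:three} up to the first moment at which $q$ gaps are zero, and plays arbitrarily after that or once the bricks run out. The deposits protect her against $B$ filling districts with apples, much as the Type a moves do in \cite[Algorithm 2]{la}.

\begin{algorithm}[htb]
\SetAlgoNoLine
\eIf{$B$ has just played an apple to a district that now has more than $M$ apples and is still open}
{Play a brick there without changing its gap (a \emph{deposit})\;}
{Make $A$-steps until one falls on an open district; the steps on full districts are \emph{virtual}\;
Play a brick to that open district\;}
\caption{One turn of the cracking phase for the majority player}
\label{alg:three}
\end{algorithm}

Let $G$ be the sum of the gaps. Let $\Omega_k$ be the sum of the $k$ largest gaps minus the sum of the others, and define
\[
\Psi=\max_{u\le k\le j}\frac{\Omega_k-2k}{k^2}.
\]

\begin{lemma}\label{lem:steps}
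An $A$-step lowers $\Psi$ by at least $1/j^2$. A $B$-step followed by an $A$-step does not raise $\Psi$.
\end{lemma}

\begin{proof}
A $B$-step raises each $\Omega_k$ by at most one. Suppose that before an $A$-step the largest gap is $g\ge1$, and that it occurs $k_0$ times. The step lowers $\Omega_k$ by one for every $k\ge k_0$. So both claims follow if, after the step, the maximum defining $\Psi$ is attained at some $k\ge k_0$. This is clear if $k_0\le u$, so let $k_0>u$.

After the step, $G\ge k_0g-1$. Put $\varphi(\xi)=(2\xi(g-1)-G)/\xi^2$. The $k$th term of the maximum equals $\varphi(k)$ for $k<k_0$, and equals $\varphi(k_0)-2/k_0^2$ for $k=k_0$. For $0<\xi\le k_0$,
\[
\varphi'(\xi)=\frac{2(G-\xi(g-1))}{\xi^3}\ge\frac{2(k_0-1)}{\xi^3}.
\]
Hence, for $k\le k_0-1$,
\[
\varphi(k_0)-\varphi(k)\ge(k_0-1)\left(\frac1{(k_0-1)^2}-\frac1{k_0^2}\right)>\frac2{k_0^2}.
\]
So the term with $k=k_0$ exceeds all the earlier ones.
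\end{proof}

\begin{lemma}\label{lem:start}
The cracking phase begins with $u^2\Psi\le\dfrac{4u^3M}{(j+u)^2}+3j+3$.
\end{lemma}

\begin{proof}
By \eqref{eq:forced}, any $j-k$ districts contain at most $(j-k)z+j+1$ bricks. Using also the bound on $P$, and $(2j-q)z\le qM$, we get
\[
\Omega_k\le(2k-j)M-P+2(j-k)z+2(j+1)\le2k(M-z)-uM+3(j+1).
\]
Put $c=M-z-1$, so that $0\le c\le2uM/(j+u)$. For $k\ge u$,
\[
u^2\,\frac{\Omega_k-2k}{k^2}\le u^2\,\frac{2kc-uM}{k^2}+3(j+1)\le\frac{uc^2}{M}+3(j+1),
\]
where the last step is the inequality $(kc-uM)^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:force} we may assume that the cracking phase is reached. Suppose that $B$ wins $q$ districts. They receive no deposits, so the gap of each is zero by the time it has $M$ bricks. Hence there is a first moment at which $q$ gaps are zero, and bricks are available until then. Up to that moment, let the cracking phase contain $x$ apples (all played by $B$), $w$ deposits and $V$ virtual steps. Every step that is not virtual corresponds to a brick, and deposits are additional bricks. So at that moment
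\begin{equation}\label{eq:count}
n\ge jM-G-V+w .
\end{equation}

Pair each $B$-step with the next $A$-step. Only a final $B$-step can be left unpaired. Player $A$ makes a non-virtual step on her first turn of the phase, after each paired $B$-step, and after each of the $x-w$ apples that do not prompt a deposit. The only possible exception is her last turn, which may be cut short. So at least $x-w+V$ of the $A$-steps are unpaired.

When $q$ gaps are zero we have $G=\Omega_u$. Apply Lemmas~\ref{lem:steps} and~\ref{lem:start}, allowing $1$ for a final $B$-step. Since $u^2/j^2\ge1/4$,
\[
G\le2u+1+\frac{4u^3M}{(j+u)^2}+3j+3-\frac{x-w+V}{4}.
\]
With \eqref{eq:count} and $u\le j-1$, this gives
\begin{equation}\label{eq:almost}
n\ge\left(j-\frac{4u^3}{(j+u)^2}\right)M-5j-2+\frac{x+3w-3V}{4}.
\end{equation}

We bound the last term one district at a time, writing $x_d,w_d,V_d$ for the contributions of district $d$. If $V_d=0$, its contribution is nonnegative. Otherwise $d$ is full. Suppose that it has $a$ apples and $b$ bricks other than deposits, and that it began the phase with $a_0$ apples and $b_0\le b$ bricks. Then
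\[
a+b+w_d=2M-1,\qquad x_d=a-a_0,\qquad V_d\le M-b .
\]
Since $a_0\le M$, every apple after the $M$th either prompted a deposit or filled the district. Thus $w_d\ge a-M-1$, and so $2w_d\ge M-b-2$. It follows that
\[
x_d+3w_d=(2M-1-b)-a_0+2w_d\ge3V_d-(a_0-b_0)^+-3 .
\]
Summing and using \eqref{eq:forced}, we get $x+3w-3V\ge-5j-1$. Finally, $5j+2+(5j+1)/4\le8j$ for $j\ge2$. So \eqref{eq:almost} contradicts the hypothesis on $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first part is Theorem~\ref{thm:sharp}. The second follows from Theorem~\ref{thm:lower}, because
\[
\frac{q^2(3j-2q)}{(2j-q)^2}-\frac{3q^2}{4j}=\frac{q^3(4j-3q)}{4j(2j-q)^2}\le\frac{q^3}{3j^2}.\qedhere
\]
\end{proof}

\section{Fairness Relative to Proportional Allocation}\label{sec:fair}

We first estimate the discount in Theorem~\ref{thm:general}.

\begin{lemma}\label{lem:gamma}
If $q\le j/2$, then $\Gamma(j,q)\ge q(q-1)/(4j)$. If $j\ge7$ is odd, then $\Gamma(j,(j+1)/2)>1$. If $j\to\infty$ and $q/j\to1/2$, then
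\[
\Gamma(j,q)/u\to3-2\sqrt2+(\sqrt2-1)(1-\ln2)=0.2986\ldots
\]
\end{lemma}

\begin{proof}
If $\lambda_s>1/2$, then $\ell_s=(1+\frac1{2u-1})^s\ge1+\frac{s}{2u-1}$. If $\lambda_s=1/2$, then $\ell_s\ge\frac{2}{1+\lambda_s}=\frac43$, by repeated use of the inequality $\frac2{1+\xi}\cdot\frac2{1+\eta}\ge\frac2{1+\xi\eta}$ for $\xi,\eta\in[0,1]$. So the $s$th term of $\Gamma$ is at least $\min\{s/(2u-1),1/3\}$.

For $s\le j/2$ this is at least $s/(2j)$, which gives the first claim.

In the second claim, $s$ runs up to $u\ge3$. For $u=3$, direct calculation gives $\Gamma=\frac4{15}+\frac{13}{35}+\frac{13}{35}=\frac{106}{105}$. For $u=4$ we have $\Gamma\ge\frac17+\frac27+\frac13+\frac13>1$. For $u\ge5$, the last three terms are each at least $1/3$, and the term $s=1$ is positive.

For the third claim, each ratio $\ell_s/\ell_{s-1}$ equals $\sqrt{\lambda_{s-1}/\lambda_s}\,(1+O(u^{-2}))$. So $\ell_s=\lambda_s^{-1/2}+O(1/u)$, and $\Gamma/u$ tends to $\int_0^12(\sqrt{\lambda(t)}-\lambda(t))\,dt$, where $\lambda(t)=\max\{1/2,e^{-t}\}$. This integral has the stated value.
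\end{proof}

We can now say which party the game favors.

\begin{corollary}\label{cor:bias}
For every $\varepsilon>0$ there is a $K$ such that the following hold under optimal play, whoever starts, when $j\ge K$, $m\ge Kj$ and $n<v/2$.
\begin{enumerate}
\item If $1\le p\le(1-\varepsilon)\sqrt{4j/3}$, then $B$ wins at most $p$ districts. For the least $n$ in \eqref{eq:range}, he wins fewer than $p$.
\item If $p\ge(1+\varepsilon)\sqrt{4j/3}$, then $B$ wins at least $p$ districts. If also $p+1\le j/2$, then for the greatest $n$ in \eqref{eq:range} he wins more than $p$.
\item If $p\ge(2+\varepsilon)\sqrt j$ and $p+1\le j/2$, then $B$ wins more than $p$ districts.
\end{enumerate}
\end{corollary}

\begin{proof}
Measure all quantities in units of $M$. The ends of the range \eqref{eq:range} are $2p\pm1+O(1/K)$. For $q\le5\sqrt j$, both bounds in Theorem~\ref{thm:main} equal $2q-3q^2/(4j)+O(K^{-1/2})$. For $5\sqrt j<q\le j/2$, Theorem~\ref{thm:general} and Lemma~\ref{lem:gamma} show that $2q-4+O(1/K)$ is sufficient. Now take $q=p$ and $q=p+1$, and note that $3q^2/(4j)$ equals $1$ at $q=\sqrt{4j/3}$ and equals $3$ at $q=2\sqrt j$.
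\end{proof}

This proves the first conjecture of \cite{la} for large $j$ and $m/j$. Our bounds for $q\le j/2$ do not depend on who starts, which is consistent with the second. When $j$ is odd, however, the first move can decide which party gets most of the seats, and a minority can win more than $j/2$ districts.

\begin{corollary}\label{cor:first}
For every odd $j\ge7$ there is a $\rho_j<1/2$ with the following property. If $m$ is sufficiently large in terms of $j$, and the party that moves first has at least $\rho_jv$ voters, then it can win a majority of the districts. For all large $j$ we may take $\rho_j=0.426$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:general} to the first player, with $q=(j+1)/2$. As $m\to\infty$, the share of the voters it requires tends to $(j+1-\Gamma)/(2j)$. By Lemma~\ref{lem:gamma} this is less than $1/2$, and it tends to $0.4253\ldots$ as $j\to\infty$.
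\end{proof}

The same limit $0.4253\ldots$ applies to $q=j/2$ for even $j$. In that case Theorem~\ref{thm:lower} shows that a share of $7/18=0.3888\ldots$ is necessary as $m\to\infty$.

\section{Discussion}

Table~\ref{tab:ten} compares the old and new bounds for ten districts, the example used in \cite{la}.

\begin{table}[htb]
\centering
\begin{tabular}{lccccc}
\toprule
$q$ & 1 & 2 & 3 & 4 & 5\\
\midrule
Sufficient, Theorem~\ref{thm:old} & 2 & 4 & 6 & 8 & 10\\
Sufficient, Theorem~\ref{thm:general} & 2 & 3.89 & 5.64 & 7.24 & 8.76\\
Necessary, Theorem~\ref{thm:lower} & 1.92 & 3.67 & 5.25 & 6.62 & 7.77\\
Necessary, Theorem~\ref{thm:old} & 1.81 & 3.33 & 4.61 & 5.71 & 6.66\\
\bottomrule
\end{tabular}
\caption{Bounds on $n/M$ for winning $q$ of $j=10$ districts, as $m\to\infty$, rounded outward.}
\label{tab:ten}
\end{table}

When $q=o(j^{2/3})$ and $j=o(m)$, the two bounds of Theorem~\ref{thm:main} differ by $o(M)$, while the prices of $q$ and $q+1$ districts differ by about $2M$. In this range we therefore know the exact outcome of optimal play for all but a vanishing fraction of the values of $n$.

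We have not determined the exact discount when $q$ is fixed, or when $q$ is a constant fraction of $j$. In the latter case we expect that $A$ can do better than Theorem~\ref{thm:lower}, because our strategy for her never packs extra bricks into districts that $B$ has already won.

Both players' strategies also rely on defending a lead of a single voter, which makes sense only when preferences are known exactly. It would be useful to know whether the advantages in Corollaries~\ref{cor:bias} and~\ref{cor:first} survive uncertain turnout or geographic constraints.

\end{document}
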